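# Calibration for a typical functional in constrained inverse problems: an averaged Burrus conjecture and the cost of Berger–Boos cutoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the constrained log-likelihood ratio (LLR) of a linear-Gaussian inverse problem when the functional is typical rather than worst-case. The constraint set is any convex set with closed image under the forward matrix $K$. The functional is $x\mapsto g^\top Kx$, where $g$ is a uniformly random direction independent of the data. Averaged over $g$ and the noise, the LLR has mean at most one, at every true parameter and in every dimension. This constant is sharp, and the tail is exponential with universal constants. If the fit has $d$ effective degrees of freedom, the LLR is within $O(d^{-1/2})$ in $L^1$ of a $\kappa\chi^2_1$ variable with $\kappa\le1$. The one-at-a-time strict bounds intervals, whose conjectured coverage fails for particular functionals, therefore miss on average at most a fraction $\alpha+O(d^{-1/4})$ of these functionals. For Berger–Boos calibration, we show that the largest quantile at $M$ design points chosen independently of $g$ is $O_P(\log M)$. For a non-negative Gaussian mean in $\mathbb R^n$ with a fixed constant true value, the exact maximum has order $n$. There, exponentially many such points are needed, and the exact intervals are longer by a factor of order $\sqrt n$ than the interval that ignores the constraints.

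**Keywords.** uncertainty quantification, frequentist coverage, likelihood ratio test, Burrus conjecture, random hyperplane sections

**MSC codes.** 62F25, 62F30, 52A22

## 1. Introduction

We consider the observation model
$$y=Kx^*+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I_n),\qquad x^*\in\mathcal X\subseteq\mathbb R^p,$$
where $K$ is a known matrix of any rank. Throughout, $\mathcal X$ is convex and $K\mathcal X$ is closed, as it is for every polyhedron. A confidence interval $\mathcal I(y)$ for a linear functional $\varphi$ is usually required to satisfy
$$\mathbb P_{x^*}\big(\varphi(x^*)\in\mathcal I(y)\big)\ge1-\alpha\quad\text{for all }x^*\in\mathcal X. \tag{1.1}$$
For intervals that invert the constrained likelihood ratio test, (1.1) is governed by the null quantile $Q_x$ of the test statistic. The surface $x\mapsto Q_x$ can rise far above the $\chi^2_1$ quantile. We ask what this surface looks like for a *typical functional*, and how much of it can be seen by sampling.

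### 1.1. Context and related work

The one-at-a-time strict bounds (OSB) interval uses the $\chi^2_1$ cutoff regardless of the constraints. The Burrus conjecture [14] asserted that it satisfies (1.1) under non-negativity. Batlle et al. [2] refuted the conjecture and showed that no law with finite mean dominates the statistic in all dimensions. Worst-case calibration was extended to several functionals in [3].

Stanley et al. [15] restore coverage by maximizing $Q_x$ over a Berger–Boos confidence set [6]. They approximate the maximum at sampled design points, and prove consistency for a fixed problem as the simulation budget grows. In their deconvolution experiment, OSB over-covers at a realistic parameter, and they found a parameter where it under-covers by searching the estimated quantile surface. This raises the question of how rare the large quantiles are. Their Berger–Boos set does not depend on the functional, so one can hold the design points fixed and let the functional vary.

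The closest earlier result concerns cones with apex at the truth. There the conic kinematic formula [1] gives the mean statistical dimension of a random hyperplane section, which is the equality case of our Theorem 3.1(a). That formula does not apply away from the apex or to sets that are not cones. Han, Sen and Shen [10] prove normal approximations for convex-constrained LLRs with many degrees of freedom. Rescaled $\chi^2$ limits are known for logistic regression with Gaussian design [17]. Asymptotic normality for most directions is known for de-biased convex estimators, again with Gaussian design [5]. In our setting the forward matrix is fixed and arbitrary, and the statistic is not de-biased. Coverage averaged over targets goes back to the analysis of spline intervals [12].

### 1.2. Our approach and contributions

We draw the functional as
$$\varphi_g(x)=g^\top Kx,\qquad g\sim\mathcal N(0,I_n)\text{ independent of }\varepsilon. \tag{1.2}$$
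Only the direction of $g$ matters. This is the rotation-invariant law, in whitened data space, on the functionals that have a linear unbiased estimator.

Our main inequality says that one random linear restriction costs at most one degree of freedom on average, for every convex set and every true parameter in it. The proof writes the LLR as the gain of a line search and integrates that gain along rays. We then obtain a limit theorem, which gives the Burrus conjecture on average over functionals as the effective dimension grows. We also find the limiting law of $Q_x$ across functionals. Finally, we separate the sampled Berger–Boos cutoff from the exact one. To our knowledge these results are new, apart from the conic case noted above.

None of this gives (1.1) for a prescribed functional. It also does not cover functionals outside the row space of $K$, which may include wide-bin sums in rank-deficient problems.

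Section 2 fixes notation. Section 3 treats the LLR at one parameter value, and Section 4 treats sampled cutoffs. Section 5 compares the calibrations under non-negativity, and Section 6 concludes. Proofs are in the appendix.

## 2. Statistical preliminaries

The LLR for the hypothesis $\varphi_g(x^*)=\mu$ is
$$\lambda(\mu,y)=\min_{x\in\mathcal X,\ \varphi_g(x)=\mu}\|y-Kx\|^2-\min_{x\in\mathcal X}\|y-Kx\|^2 .$$
A cutoff $q$ gives the interval $\mathcal I_q(y)=\{\mu:\lambda(\mu,y)\le q\}$. OSB takes $q=\chi^2_{1,\alpha}$, the upper $\alpha$-quantile. If $\hat x$ is a constrained least squares fit, the Pythagorean inequality for convex projections gives
$$\lambda(\mu,y)\ge\frac{(\mu-\varphi_g(\hat x))^2}{\|g\|^2},\qquad\text{so}\qquad \operatorname{length}\mathcal I_q\le2\|g\|\sqrt q. \tag{2.1}$$

For $x\in\mathcal X$, let $\Lambda_x=\lambda(\varphi_g(x),Kx+\varepsilon)$. Its conditional $(1-\alpha)$-quantile given $g$ is denoted $Q_x(1-\alpha)$. Thus $Q_x$ is the usual quantile function for the functional $\varphi_g$, and it is random only through $g$.

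Let $\Pi$ be the projection onto $\mathcal C=K\mathcal X-Kx$, a closed convex set containing $0$. When $x$ is the truth, the error of the fit is $u=\Pi(\varepsilon)=K\hat x-Kx$. Define
$$d=\mathbb E\langle\varepsilon,u\rangle,\qquad\rho=\mathbb E\|u\|^2,\qquad\kappa=\rho/d .$$
By Stein's identity [16], $d$ is the effective degrees of freedom of the fit. Since $0\in\mathcal C$, we have $\langle\varepsilon,u\rangle\ge\|u\|^2$. Hence $\kappa\le1$ whenever $d>0$.

For $\eta,\gamma\in(0,1)$, the Berger–Boos set and the sliced maximum quantile of [15] are
$$\mathcal B_\eta=\{x\in\mathcal X:\|y-Kx\|^2\le\chi^2_{n,\eta}\},\qquad\bar q(\mu)=\sup_{x\in\mathcal B_\eta,\ \varphi_g(x)=\mu}Q_x(1-\gamma).$$
The exact sliced set is $\{\mu:\lambda(\mu,y)\le\bar q(\mu)\}$. The exact global set is $\mathcal I_{\bar q}$ with $\bar q=\sup_\mu\bar q(\mu)$. Both satisfy (1.1) if $\gamma+\eta\le\alpha$.

Unless a conditioning is shown, probabilities are over both $g$ and the noise. We write $\Phi$ for the standard normal distribution function, $\bar\Phi=1-\Phi$, and $L(s)=\mathbb E(\xi-s)_+$ for $\xi\sim\mathcal N(0,1)$.

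## 3. Calibration for a typical functional

### 3.1. Finite-sample bounds

**Theorem 3.1.** *For every $x\in\mathcal X$, with $g$ as in (1.2):*

*(a) $\mathbb E\Lambda_x\le\mathbb P(u\ne0)\le1$. The first inequality is an equality if and only if $\mathcal C$ is a cone. Both are equalities if $\mathcal C$ is a cone containing a line.*

*(b) $\mathbb P(\Lambda_x>t)\le3e^{-t/18}$ for all $t>0$.*

*(c) The joint LLR of $k$ independent functionals of the form (1.2) has null mean at most $k$.*

By Markov's inequality, the cutoff $1/\alpha$ therefore has average coverage at least $1-\alpha$ in every problem of this kind.

**Remark.** Part (a) cannot be strengthened to stochastic domination by $\chi^2_1$. Take $K=I_2$, $\mathcal X=\mathbb R^2_+$ and $x=0$. On the event $\{g_1g_2>0,\ \varepsilon\in\mathbb R_+^2\}$ we have $\Lambda_x=\|\varepsilon\|^2$. Hence $\mathbb P(\Lambda_x>t)\ge e^{-t/2}/8$, which exceeds $\mathbb P(\chi^2_1>t)$ for large $t$. An error term is thus unavoidable in what follows.

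### 3.2. The Burrus conjecture on average

Let $N=\langle g,u\rangle/\|u\|$, with $N=g_1$ if $u=0$. This variable is standard normal and independent of $\varepsilon$.

**Theorem 3.2.** *There is a universal constant $c$ such that, whenever $d>0$,*
$$\mathbb E\big|\Lambda_x-\kappa N^2\big|\le c\,d^{-1/2}.$$

The independence of $N$ and $\varepsilon$ yields a statement about a single data set. Let $F(y)=\mathbb P(\Lambda_{x^*}>\chi^2_{1,\alpha}\mid y)$ be the fraction of functionals that OSB misses. In the next two results, $d$, $\rho$ and $\kappa$ are evaluated at $x^*$.

**Corollary 3.3.** *If $d>0$, there is a constant $c_\alpha$ depending only on $\alpha$ such that*
$$\mathbb E\big|F(y)-\mathbb P(\kappa\chi^2_1>\chi^2_{1,\alpha})\big|\le c_\alpha d^{-1/4}.$$
*In particular, $\mathbb EF(y)\le\alpha+c_\alpha d^{-1/4}$.*

When $\kappa<1$, OSB is conservative in this limit. The excess can be removed without simulation if the risk is large enough to be estimated. Let $\hat d=\operatorname{div}_y(K\hat x)$ and $\hat\rho=\|y-K\hat x\|^2-n+2\hat d$. Put $\hat\kappa=\hat\rho/\hat d$, with $\hat\kappa=1$ if $\hat d=0$.

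**Corollary 3.4.** *Along any sequence of problems with $\rho/\sqrt n\to\infty$, the fraction of functionals covered by the cutoff $\hat\kappa\chi^2_{1,\alpha}$ converges in probability to $1-\alpha$.*

### 3.3. The quantile function across functionals

Let $q_\alpha(b,\nu)$ be the $(1-\alpha)$-quantile of $(b+\nu\xi)^2$ for $\xi\sim\mathcal N(0,1)$.

**Theorem 3.5.** *Consider a sequence of problems with*
$$d\to\infty,\qquad\|\mathbb Eu\|^2/d\to\beta^2,\qquad\mathbb E\|u-\mathbb Eu\|^2/d\to\nu^2 .$$
*Then $\beta^2+\nu^2\le1$, and $Q_x(1-\alpha)$ converges in distribution to $q_\alpha(\beta\xi',\nu)$, where $\xi'\sim\mathcal N(0,1)$.*

If $\beta=0$, the limit is the constant $\nu^2\chi^2_{1,\alpha}$. If $\beta>0$, the limit is unbounded, so OSB under-covers for a fraction of functionals that stays bounded away from zero. The averaging in Corollary 3.3 is therefore essential. Bias of the fit raises the quantile for some functionals, and reduced variance compensates on average.

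## 4. Sampled Berger–Boos cutoffs

The direct-estimation algorithm of [15] draws design points $x_1,\dots,x_M$ uniformly from $\mathcal B_\eta$. At each point it simulates $R$ copies of the LLR and takes an empirical quantile $q_k$. All four resulting intervals lie inside $\mathcal I_{\hat q}$, where $\hat q=\max_kq_k$.

**Theorem 4.1.** *Let $x_1,\dots,x_M\in\mathcal X$ be random design points that may depend on $y$ but are jointly independent of $g$. Let $q_k$ be either $Q_{x_k}(1-\gamma)$ or the $j$-th smallest of $R$ copies of $\Lambda_{x_k}$ simulated with fresh noise, where $j\le(1-\gamma)R+1$. Then, for $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\hat q\le18\log\frac{3M}{\gamma\delta}.$$

The bound does not involve $n$, $p$, $K$ or $\mathcal X$. It covers uniform sampling because $\mathcal B_\eta$ does not depend on $g$. It does not cover the quantile regression variant of [15]. Nor does it cover their Polytope sampler, whose starting points use the functional. The next section shows that such use is necessary if the exact cutoff is to be approached with a subexponential number of points.

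## 5. Constrained Gaussian in $n$ dimensions

Let $K=I_n$, $\mathcal X=\mathbb R^n_+$ and $x^*=\theta(1,\dots,1)^\top$, with $\theta\ge0$ fixed. Then $d=n\Phi(\theta)$, so Corollary 3.3 applies. At $\theta=0$ we have $\kappa=1$ and $\beta^2=1/\pi$, and the average coverage of OSB tends to exactly $1-\alpha$.

**Theorem 5.1.** *Fix $\eta,\gamma\in(0,1)$. There is $c>0$, depending only on $\theta$, such that with probability tending to one:*

*(a) $\bar q(\mu)\ge cn$ for all $|\mu|\le cn$;*

*(b) the exact sliced and global sets both contain $[-cn,cn]$.*

Since $\Lambda_x\le\|\varepsilon\|^2$, we also have $\bar q\le\chi^2_{n,\gamma}$. Combining these results with (2.1) and Theorem 4.1 gives the following orders in probability, for $M\ge2$.

| Calibration | Cutoff | Length |
|---|---|---|
| Oracle quantile $Q_{x^*}$ | $O(1)$ | $O(\sqrt n)$ |
| OSB | $O(1)$ | $O(\sqrt n)$ |
| $M$ design points independent of $g$ | $O(\log M)$ | $O(\sqrt{n\log M})$ |
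| Exact Berger–Boos, sliced or global | $\Theta(n)$ | $\Theta(n)$ |

If $\log M=o(n)$, the ratio of the sampled length to the exact length tends to zero in probability. Reaching the exact intervals is also undesirable here. The interval $\langle g,y\rangle\pm\|g\|\sqrt{\chi^2_{1,\alpha}}$ ignores the constraints, satisfies (1.1) for every $g$, and has length of order $\sqrt n$.

**Remark.** The logarithm in Theorem 4.1 has the right order. The design $\{0,1\}^n$ has $M=2^n$ points and contains the point with $x_i=\mathbf 1\{g_i<0\}$. By (C.1) below and the law of large numbers, the quantile at that point has order $n$.

## 6. Conclusion and future work

At any fixed parameter, large LLR quantiles are exponentially rare among the functionals (1.2). For a typical functional, they can nevertheless occur inside the Berger–Boos set. The first fact gives the averaged Burrus conjecture and keeps sampled cutoffs small. The second can make exact cutoffs very conservative.

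Several questions remain. The constant 18 is not optimized, and the best tail exponent is unknown. It would be useful to treat anisotropic families such as translates of a bin, and functionals outside the row space of $K$. We also do not know whether average OSB coverage holds without an error term at moderate levels such as 68%.

## References

1. D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, *Living on the edge: phase transitions in convex programs with random data*, Inf. Inference 3 (2014).
2. P. Batlle, P. Patil, M. Stanley, H. Owhadi and M. Kuusela, *Optimization-based frequentist confidence intervals for functionals in constrained inverse problems: resolving the Burrus conjecture*, arXiv:2310.02461.
3. P. Batlle, P. Patil, M. Stanley, J. Ruiz Lupon, H. Owhadi and M. Kuusela, *Simultaneous frequentist calibration of confidence regions for multiple functionals in constrained inverse problems*, arXiv:2510.11708.
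4. P. C. Bellec and C.-H. Zhang, *Second order Stein: SURE for SURE and other applications in high-dimensional inference*, arXiv:1811.04121.
5. P. C. Bellec and C.-H. Zhang, *De-biasing convex regularized estimators and interval estimation in linear models*, arXiv:1912.11943.
6. R. L. Berger and D. D. Boos, *P values maximized over a confidence set for the nuisance parameter*, J. Amer. Statist. Assoc. 89 (1994).
7. S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
8. S. Chatterjee, *A new perspective on least squares under convex constraint*, Ann. Statist. 42 (2014).
9. P. Diaconis and D. Freedman, *Asymptotics of graphical projection pursuit*, Ann. Statist. 12 (1984).
10. Q. Han, B. Sen and Y. Shen, *High-dimensional asymptotics of likelihood ratio tests in the Gaussian sequence model under convex constraints*, Ann. Statist. 50 (2022).
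11. M. Meyer and M. Woodroofe, *On the degrees of freedom in shape-restricted regression*, Ann. Statist. 28 (2000).
12. D. Nychka, *Bayesian confidence intervals for smoothing splines*, J. Amer. Statist. Assoc. 83 (1988).
13. G. Pisier, *Probabilistic methods in the geometry of Banach spaces*, Lecture Notes in Math. 1206, Springer, 1986.
14. B. W. Rust and W. R. Burrus, *Mathematical Programming and the Numerical Solution of Linear Equations*, American Elsevier, 1972.
15. M. Stanley, P. Batlle, P. Patil, H. Owhadi and M. Kuusela, *Confidence intervals for functionals in constrained inverse problems via data-adaptive sampling-based calibration*, arXiv:2502.02674.
16. C. Stein, *Estimation of the mean of a multivariate normal distribution*, Ann. Statist. 9 (1981).
17. P. Sur, Y. Chen and E. J. Candès, *The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square*, Probab. Theory Related Fields 175 (2019).

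# Appendix

**Organization.** Appendices A, B and C prove the results of Sections 3, 4 and 5, respectively.

**Notation and tools.** We write $t_-=\max(-t,0)$ and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. The letter $c$ denotes universal constants in Appendix A. For a standard Gaussian vector $Z$ we use three known facts.

- *Concentration* [7]. If $H$ is 1-Lipschitz and $H(Z)$ has median $m$, then $\mathbb P(H(Z)>m+r)$ and $\mathbb P(H(Z)<m-r)$ are each at most $\bar\Phi(r)$, for $r>0$.
- *Poincaré inequality* [7]. For locally Lipschitz $H$, $\operatorname{Var}H(Z)\le\mathbb E\|\nabla H(Z)\|^2$.
- *Second order Stein formula* [4, Theorem 2.1]. For a Lipschitz vector field $V$,
$$\mathbb E\big(\langle Z,V(Z)\rangle-\operatorname{div}V(Z)\big)^2=\mathbb E\|V(Z)\|^2+\mathbb E\operatorname{tr}\big((\nabla V(Z))^2\big).$$

## A. Proofs in Section 3

Fix $x$ and write $\Lambda=\Lambda_x$. Define
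$$\Psi(z)=\max_{v\in\mathcal C}\big(2\langle z,v\rangle-\|v\|^2\big)=2\langle z,\Pi z\rangle-\|\Pi z\|^2 .$$
The function $\Psi$ is convex, $\Psi(0)=0$, and $\nabla\Psi=2\Pi$. Because $0\in\mathcal C$,
$$\|\Pi z\|^2\le\langle z,\Pi z\rangle\le\Psi(z). \tag{A.1}$$
In particular $\|\nabla\Psi\|\le2\sqrt\Psi$, so $\sqrt\Psi$ is 1-Lipschitz.

### A.1. The LLR as a line search

Put $z_\tau=\varepsilon+\tau g$ and $D_\tau=\langle g,\Pi z_\tau\rangle$. By convexity, $D_\tau$ is nondecreasing in $\tau$.

**Lemma A.1.** *Let $A(\varepsilon,g)=2\int_0^\infty(D_\tau)_-\,d\tau$. Then*
$$\Lambda=\Psi(\varepsilon)-\inf_{\tau\in\mathbb R}\Psi(z_\tau)=A(\varepsilon,g)+A(\varepsilon,-g),$$
*and at most one of the last two terms is nonzero.*

*Proof.* Let $H(s)$ be the maximum of $2\langle\varepsilon,v\rangle-\|v\|^2$ over $v\in\mathcal C$ with $\langle g,v\rangle=s$, or $-\infty$ if there is no such $v$. Then $\Lambda=\Psi(\varepsilon)-H(0)$. The function $H$ is concave and finite at $0$, and its superlevel sets are compact. Since $\Psi(z_\tau)=\sup_s\{H(s)+2\tau s\}$, the Fenchel–Moreau theorem gives $\inf_\tau\Psi(z_\tau)=H(0)$. The second equality holds because $\tau\mapsto\Psi(z_\tau)$ is convex with derivative $2D_\tau$. ∎

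We next rotate the two Gaussian vectors, as in the Maurey–Pisier argument [13]. For $\tau\ge0$ and $\sigma=\sqrt{1+\tau^2}$, the vectors $Z=z_\tau/\sigma$ and $W=(g-\tau\varepsilon)/\sigma$ are independent standard Gaussians, and $g=(\tau Z+W)/\sigma$. Define
$$a=\frac{\|\Pi(\sigma Z)\|}\sigma,\qquad b=\frac{\langle Z,\Pi(\sigma Z)\rangle}\sigma,\qquad f=\frac{\Psi(\sigma Z)}{\sigma^2}=2b-a^2 .$$
Then
$$D_\tau\mid Z\sim\mathcal N(\tau b,a^2),\qquad a^2\le b\le f,\qquad b\ge a\sqrt f. \tag{A.2}$$
The last inequality follows from $b^2-a^2f=(b-a^2)^2$.

### A.2. Proof of Theorem 3.1

**Part (a).** For each $\tau$ the vector $Z$ is standard Gaussian, so we may evaluate every expectation with one common $Z$. Lemma A.1, (A.2) and Tonelli's theorem give
$$\mathbb E\Lambda=4\,\mathbb E\int_0^\infty a\,L(\tau b/a)\,d\tau, \tag{A.3}$$
where the integrand is zero if $a=0$.

Fix $Z$. The condition $\Pi(\sigma Z)=0$ says that $Z$ lies in the normal cone of $\mathcal C$ at $0$, so it does not depend on $\sigma$. Suppose that $\Pi Z\ne0$, and set $r(\tau)=\tau\sqrt f$. From $\frac{d}{d\sigma}\Psi(\sigma Z)=2\sigma b$ we get $df/d\sigma=2(b-f)/\sigma$. Therefore, by (A.2),
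$$r'(\tau)=\frac{f+\tau^2b}{(1+\tau^2)\sqrt f}\ \ge\ \frac b{\sqrt f}\ \ge\ a,\qquad\frac{\tau b}a\ge r(\tau).$$
Since $L$ is decreasing,
$$\int_0^\infty aL(\tau b/a)\,d\tau\le\int_0^\infty L(r(\tau))\,r'(\tau)\,d\tau\le\int_0^\infty L(s)\,ds=\frac14 .$$
This proves $\mathbb E\Lambda\le\mathbb P(u\neq0)$.

If $\mathcal C$ is a cone, then $a$ does not depend on $\tau$ and $b=a^2$, so the integral equals $1/4$. Conversely, $L$ is strictly decreasing, so equality forces $b=a^2$ for almost every $(Z,\tau)$. By continuity, $\langle z,\nabla\Psi(z)\rangle=2\Psi(z)$ for all $z$. Then $\Psi$ is positively homogeneous of degree two, $\Pi$ is positively homogeneous of degree one, and its range $\mathcal C$ is a cone. If this cone contains a line, its polar lies in a hyperplane, and $\mathbb P(u=0)=0$.

**Part (b).** Write $t=9r^2$ with $r>0$. Let $m$ be a median of $X=\sqrt{\Psi(\varepsilon)}$, and note that $\Lambda\le X^2$. If $m\le2r$, concentration gives $\mathbb P(\Lambda>t)\le\bar\Phi(r)$.

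Otherwise take $\tau=3r/m<3/2$, so that $\sqrt\sigma<3/2$. If $D_\tau\ge0$, monotonicity gives $A\le2\tau(D_0)_-$. Hence
$$\mathbb P(A>t)\le\mathbb P(D_\tau<0)+\mathbb P\big(2\tau(D_0)_->t\big).$$

For the first term, (A.2) gives $\mathbb P(D_\tau<0\mid Z)\le\bar\Phi(\tau\sqrt f)\le1/2$. Convexity gives $f\ge\Psi(Z)/\sigma$. Outside an event of probability at most $\bar\Phi(r)$, we have $\sqrt{\Psi(Z)}\ge m-r>m/2$, and then $\tau\sqrt f\ge r$. So the first term is at most $\frac32\bar\Phi(r)$.

For the second term, $D_0$ given $\varepsilon$ is centered normal with standard deviation at most $X$. Outside an event of probability at most $\bar\Phi(r)$, we have $X\le m+r<3m/2$, and then $t/(2\tau X)\ge r$. So this term is also at most $\frac32\bar\Phi(r)$.

Adding the contribution of $-g$ gives $\mathbb P(\Lambda>t)\le6\bar\Phi(r)\le3e^{-t/18}$.

**Part (c).** Let $\mathcal C_j=\mathcal C\cap g_1^\perp\cap\dots\cap g_j^\perp$ and $\mathcal C_0=\mathcal C$. The joint LLR is
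$$\sum_{j=1}^k\big[\operatorname{dist}(\varepsilon,\mathcal C_j)^2-\operatorname{dist}(\varepsilon,\mathcal C_{j-1})^2\big].$$
Each $\mathcal C_{j-1}$ is closed, convex and contains $0$. Apply part (a) to the $j$-th term, conditionally on $g_1,\dots,g_{j-1}$. ∎

### A.3. Proof of Theorem 3.2

If $d<1$, Theorem 3.1(a) bounds the left side by $2$. Assume that $d\ge1$, and put $\tau_0=d^{-1/4}\le1$.

**Step 1: concentration.** This step uses standard properties of convex projections; compare [8, 11]. Almost everywhere, $\Pi$ has a symmetric Jacobian $J$ with $0\preceq J\preceq I$. Since $\Pi$ is constant along normal rays, $J(z)(z-\Pi z)=0$.

Let $T(z)=\langle z,\Pi z\rangle$. Then $\nabla T=\Pi z+J\Pi z$ and $\nabla\|\Pi z\|^2=2J\Pi z$. The Poincaré inequality gives
$$\operatorname{Var}T(\varepsilon)\le4d,\qquad\operatorname{Var}\|u\|^2\le4d,\qquad\|T(\varepsilon)\|_2\le3d. \tag{A.4}$$
Also $\langle z,\nabla T\rangle=T+(\Pi z)^\top J\,\Pi z$ lies in $[0,2T]$, by (A.1). Integrating along almost every ray gives
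$$T(Z)\le T(\sigma Z)\le\sigma^2T(Z)\quad\text{almost surely}. \tag{A.5}$$
Hence $\|T(z_\tau)-d\|_2\le2\sqrt d+3\tau^2d$.

**Step 2: linearization of $D_\tau$.** Let $0\le\tau\le\tau_0$. The identity $\sigma^2g=(g-\tau\varepsilon)+\tau z_\tau$ gives
$$\sigma^2D_\tau=D_0+\tau T(z_\tau)+\Delta,$$
where
$$\Delta=\langle(\varepsilon,g),V\rangle,\qquad V=(-\tau\Pi z_\tau,\ \Pi z_\tau-\Pi\varepsilon).$$
With $J_\tau=J(z_\tau)$, the Jacobian of $V$ on $\mathbb R^{2n}$ is
$$\begin{pmatrix}-\tau J_\tau&-\tau^2J_\tau\\ J_\tau-J_0&\tau J_\tau\end{pmatrix}.$$
Its trace is zero. The trace of its square is $2\tau^2\operatorname{tr}(J_\tau J_0)\le2\tau^2\operatorname{tr}J_0$, and $\mathbb E\operatorname{tr}J_0=d$.

By (A.1) and (A.5), $\mathbb E\|\Pi z_\tau\|^2\le2d$. Firm nonexpansiveness of $\Pi$, together with (A.2) and (A.5), gives
$$\mathbb E\|\Pi z_\tau-\Pi\varepsilon\|^2\le\tau\,\mathbb E(D_\tau-D_0)=\tau^2\,\mathbb Eb\le\tau^2d .$$
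The second order Stein formula now yields $\mathbb E\Delta^2\le5\tau^2d$. We have
$$D_\tau-D_0-\tau d=\sigma^{-2}\big[\Delta+\tau(T(z_\tau)-d)-\tau^2(D_0+\tau d)\big].$$
Using $\|D_0\|_2\le\sqrt d$ and $\tau^2d\le\sqrt d$, we obtain
$$\|D_\tau-D_0-\tau d\|_2\le10\,\tau\sqrt d. \tag{A.6}$$

**Step 3: integration.** Let $p_\tau$ be the probability that $D_\tau<0$ or $D_0+\tau d<0$.

By (A.2) and (A.5), $\mathbb P(D_\tau<0\mid Z)\le\bar\Phi(\tau\sqrt b)$ and $b\ge T(Z)/2$. Also, $D_0$ given $\varepsilon$ is centered normal with variance at most $T(\varepsilon)$. Chebyshev's inequality and (A.4) give $\mathbb P(T<d/2)\le16/d$ and $\mathbb P(T>2d)\le4/d$. Thus
$$p_\tau\le2e^{-\tau^2d/8}+20/d\qquad(0\le\tau\le\tau_0).$$

Put $A_0=2\int_0^\infty(D_0+\tau d)_-\,d\tau=(D_0)_-^2/d$. The integrands of $A$ and $A_0$ both vanish outside the event defining $p_\tau$, and both are nonincreasing in $\tau$. Split the integrals at $\tau_0$, and apply the Cauchy–Schwarz inequality and (A.6):
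$$\mathbb E|A-A_0|\le20\sqrt d\int_0^{\tau_0}\tau\sqrt{p_\tau}\,d\tau+\big(\|A\|_2+\|A_0\|_2\big)\sqrt{p_{\tau_0}} .$$
The first term is at most $c\sqrt d\,(d^{-1}+\tau_0^2d^{-1/2})=2c\,d^{-1/2}$. In the second, $\|A\|_2\le c$ by Theorem 3.1(b), $\|A_0\|_2\le c$ by (A.4), and $p_{\tau_0}\le c/d$. Adding the contribution of $-g$ gives
$$\mathbb E\big|\Lambda-\langle g,u\rangle^2/d\big|\le c\,d^{-1/2}. \tag{A.7}$$
Finally, $\langle g,u\rangle^2=\|u\|^2N^2$, where $N$ is independent of $u$. By (A.4), $\mathbb E\big|\|u\|^2-\rho\big|\le2\sqrt d$. This proves the theorem. ∎

### A.4. Proofs of Corollaries 3.3 and 3.4

For Corollary 3.3, we may assume $d\ge1$. Put $t=\chi^2_{1,\alpha}$ and $\delta=\frac t2d^{-1/4}$. Since $N$ is independent of $y$,
$$\big|F(y)-\mathbb P(\kappa N^2>t)\big|\le\mathbb P\big(|\Lambda-\kappa N^2|>\delta\mid y\big)+\mathbb P\big(|\kappa N^2-t|\le\delta\big).$$
For every $\kappa>0$, the density of $\kappa N^2$ at $s>0$ is at most $1/(4s)$. So the last term is at most $\delta/t$. The first term has expectation at most $c/(\delta\sqrt d)$, by Theorem 3.2. This proves the first claim, and $\kappa\le1$ gives the second.

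For Corollary 3.4, the second order Stein formula gives $\mathbb E(T(\varepsilon)-\hat d)^2\le\rho+d\le2d$. Expanding the residual gives
$$\hat\rho-\|u\|^2=\|\varepsilon\|^2-n-2\big(T(\varepsilon)-\hat d\big).$$
Since $\rho\le d\le n$, (A.4) shows that $\hat\rho-\rho$ and $\hat d-d$ are $O_P(\sqrt n)=o_P(\rho)$. Thus $\hat\kappa/\kappa\to1$ in probability. Theorem 3.2 gives $\mathbb E|\Lambda/\kappa-N^2|\le c\sqrt d/\rho\to0$. Hence $\Lambda/\hat\kappa-N^2\to0$ in probability, and the claim follows because $N$ is independent of $y$. ∎

### A.5. Proof of Theorem 3.5

The bound $\beta^2+\nu^2\le1$ is the limit of $\kappa\le1$. Put $\bar u=\mathbb Eu$ and
$$B=\langle g,\bar u\rangle/\sqrt d,\qquad Y=\langle g,u-\bar u\rangle/\sqrt d .$$
Then $B$ converges in distribution to $\beta\xi'$, and $\mathbb E|\Lambda-(B+Y)^2|\to0$ by (A.7).

We use the two-copy argument of Diaconis and Freedman [9]. Let $u'$ be an independent copy of $u$. Integrating over $g$ first, we get for each real $s$
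$$\mathbb E\Big|\mathbb E[e^{isY}\mid g]-e^{-s^2\nu^2/2}\Big|^2=\mathbb Ee^{-s^2\|u-u'\|^2/(2d)}-2e^{-s^2\nu^2/2}\,\mathbb Ee^{-s^2\|u-\bar u\|^2/(2d)}+e^{-s^2\nu^2}.$$
By the Poincaré inequality, $\|u-\bar u\|$ and $\|u-u'\|$ have variances at most $1$ and $2$. Their squares divided by $d$ therefore converge in probability to $\nu^2$ and $2\nu^2$. So the right side tends to zero.

It follows that the conditional law of $Y$ given $g$ converges weakly, in probability, to $\mathcal N(0,\nu^2)$. Hence the conditional law of $\Lambda$ given $g$ converges in distribution to the conditional law of $(\beta\xi'+\nu\xi)^2$ given $\xi'$. Each of these limiting laws has a unique $(1-\alpha)$-quantile, including when $\nu=0$. The quantile map is weakly continuous at such laws, and the continuous mapping theorem finishes the proof. ∎

## B. Proof of Theorem 4.1

Condition on the design. This does not change the law of $g$, so Theorem 3.1(b) applies at each $x_k$.

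The exact quantile exceeds $t$ only if $\mathbb P(\Lambda_{x_k}>t\mid g)>\gamma$. The empirical quantile exceeds $t$ only if at least $R-j+1\ge\gamma R$ of the copies exceed $t$. In either case, Markov's inequality gives $\mathbb P(q_k>t)\le3e^{-t/18}/\gamma$. Take a union bound over $k$ and set $t=18\log(3M/(\gamma\delta))$. ∎

## C. Proof of Theorem 5.1

**Step 1: a lower bound for the quantile.** Fix $g$ and $x\ge0$. With fresh noise $\varepsilon'$, the error $u=(x+\varepsilon')_+-x$ has independent coordinates, with means $L(x_i)$ and variances at most one. By (2.1), $\sqrt{\Lambda_x}\ge|\langle g,u\rangle|/\|g\|$. Chebyshev's inequality, with failure probability $(1-\gamma)/2$, therefore gives
$$\sqrt{Q_x(1-\gamma)}\ \ge\ \frac{\big|\sum_ig_iL(x_i)\big|}{\|g\|}-\sqrt{\frac2{1-\gamma}} . \tag{C.1}$$
This bound is deterministic, so it also holds at points $x$ chosen using $g$ and $y$.

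**Step 2: a path in the Berger–Boos set.** Let $I_1=\{i:g_i>0,\ \varepsilon_i<0\}$ and $I_2=\{i:g_i<0,\ \varepsilon_i>0\}$. Define
$$x(t)=y_++\tfrac14\mathbf 1_{I_1}+t\,\mathbf 1_{I_2},\qquad\tfrac18\le t\le\tfrac38 .$$
We have $\|y-y_+\|^2\le\|\varepsilon_-\|^2=(\frac12+o_P(1))n$, and each of $I_1,I_2$ has $(\frac14+o_P(1))n$ elements. Hence, uniformly in $t$,
$$\|y-x(t)\|\le\Big(\sqrt{\tfrac12}+\tfrac12\sqrt{\tfrac1{16}+\tfrac9{64}}+o_P(1)\Big)\sqrt n\le(0.94+o_P(1))\sqrt n .$$
Since $\chi^2_{n,\eta}/n\to1$, the whole path lies in $\mathcal B_\eta$ with probability tending to one.

**Step 3: the functional and the bias along the path.** Put $m=1/(2\sqrt{2\pi})$ and $Y=\theta+\xi$, with $\xi\sim\mathcal N(0,1)$. The law of large numbers gives
$$\frac1n\langle g,x(t)\rangle\to m\big(\tfrac14-t\big),\qquad\frac1n\sum_ig_iL(x_i(t))\to\ell(t)$$
in probability, where
$$\ell(t)=m\,\mathbb E\big[L(Y_++\tfrac14)-L(Y_+)\mid\xi<0\big]-m\,\mathbb E\big[L(Y+t)-L(Y)\mid\xi>0\big].$$
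The convergence is uniform in $t$, because both averages are Lipschitz in $t$ with constant $n^{-1}\sum_i|g_i|=O_P(1)$.

Since $L$ is strictly convex, $v\mapsto L(v+\frac14)-L(v)$ is strictly increasing. Moreover, $Y_+\le\theta$ when $\xi<0$, and $Y>\theta$ when $\xi>0$. Thus $\ell(\frac14)<0$. Choose $\delta\in(0,\frac18)$ and $c_1>0$, depending only on $\theta$, such that $\ell(t)\le-2c_1$ whenever $|t-\frac14|\le\delta$.

With probability tending to one, $\|g\|^2\le2n$, and every $\mu$ with $|\mu|\le m\delta n/2$ equals $\langle g,x(t)\rangle$ for some such $t$, at which $\sum_ig_iL(x_i(t))\le-c_1n$. For large $n$, (C.1) then gives
$$\bar q(\mu)\ge c_1^2n/4\qquad\text{for all }|\mu|\le m\delta n/2. \tag{C.2}$$

**Step 4: the observed LLR.** The constrained fit is $y_+$, and $\hat\mu=\langle g,y_+\rangle=O_P(\sqrt n)$. For $\mu\ge\hat\mu$, let $I=\{i:g_i>0,\ \varepsilon_i>0\}$. For $\mu<\hat\mu$, let $I=I_2$. In both cases $y_i>0$ on $I$, and $|\sum_{i\in I}g_i|\ge mn/2$ with probability tending to one.

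The point $y_++v\mathbf 1_I$, with $v=(\mu-\hat\mu)/\sum_{i\in I}g_i\ge0$, is feasible and has functional value $\mu$. Its squared residual exceeds the minimum by $v^2|I|$. Hence
$$\lambda(\mu,y)\le\frac{4(\mu-\hat\mu)^2}{m^2n}\qquad\text{for all }\mu .$$
Take $c=\min\{c_1^2/4,\ m\delta/2,\ mc_1/8\}$. With probability tending to one, $|\hat\mu|\le cn$. For $|\mu|\le cn$, the last bound is then at most $16c^2n/m^2\le c_1^2n/4$. Together with (C.2), this proves (a) and proves (b) for the sliced set. The global set contains the sliced set. ∎
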